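# Divide-and-Conquer Bayesian Inference for Time Series with Long Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Long time series can be analysed by sampling from posteriors on consecutive subsequences and taking their Wasserstein barycenter. Existing guarantees for this method require short memory, and they reach the scale of the posterior only when the subsequence estimators are exactly unbiased. We remove both requirements. For a series of length $T$ cut into $K$ subsequences, we show that the joint barycenter is, to first order, an explicit translate of the full posterior, under dependence conditions that do not involve mixing. The conditions hold for linear processes with any memory parameter $|d|<1/2$, including ARFIMA processes, analysed with the Gaussian likelihood. With a known mean, the error is $o(T^{-1/2})$ when $K=o(T^{1/2})$, and this range is sharp. With an unknown mean, it is $o(T^{-1/2})$ if and only if $K=o(T^{1/2}/\log T)$. For the mean itself, the variance of the barycenter is wrong by a factor of order $K^{-2d}$. A simple modification recovers the joint posterior, mean included, whenever $K=o(T^{1/2})$.

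## 1 Introduction

Records in hydrology, finance and network monitoring are often both very long and strongly persistent. Bayesian inference for them is costly, since a standard evaluation of a stationary Gaussian likelihood takes order $T^2$ operations and Markov chain Monte Carlo needs many evaluations. Divide-and-conquer methods reduce this cost by working on short stretches of data in parallel.

Ou, Astfalck, Sen and Dunson (2021) proposed such a method, called DC-BATS. It cuts the series into $K$ subsequences of length $m$, raises each subsequence likelihood to the power $K$, and returns the Wasserstein barycenter of the resulting posteriors. Their Theorem 1 bounds the error for scalar projections by $o_P(m^{-1/2})$, which can far exceed the posterior spread $T^{-1/2}$. They obtain $o_P(T^{-1/2})$ when the subsequence maximum likelihood estimators (MLEs) are exactly unbiased, which already fails for autoregressions. They also assume summable mixing coefficients and geometric forgetting of the score. This excludes ARFIMA models, and they leave long-range dependence as an open problem.

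In this article, we solve that problem for fractional linear processes. We first prove a general theorem that needs neither mixing nor unbiasedness, covers the whole parameter vector, and identifies the leading error. We then verify its conditions under long memory and find the largest admissible number of subsequences. Finally, we show that DC-BATS fails for the mean of a long-memory series, and we repair it.

Section 2 describes the method and earlier work. Section 3 gives the general theory, and Section 4 applies it to long memory. Section 5 concludes. Regularity conditions and all proofs are in the appendices.

## 2 Divide-and-conquer for time series

### 2.1 Model and subsequence posteriors

Let $\Theta\subset\mathbb R^p$ be compact and convex, and let $\pi_0$ be a prior density on it. For an interval of integers $J$, let $\ell_J(\theta)$ be the log-likelihood of $X_J=(X_t)_{t\in J}$, computed as if the series began at the first point of $J$. It may be a working or marginal likelihood. Write $\ell_n=\ell_{1:n}$, $T=Km$, and $[k]=\{(k-1)m+1,\dots,km\}$. The full and subsequence posteriors are

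$$\Pi(d\theta)\propto e^{\ell_T(\theta)}\pi_0(\theta)\,d\theta,\qquad \Pi_{[k]}(d\theta)\propto e^{K\{\ell_{[k]}(\theta)+\tau(\theta)\}}\pi_0(\theta)\,d\theta .$$

DC-BATS has $\tau=0$. We allow a deterministic tilt $\tau$, depending on $(m,K)$, because one appears when a nuisance parameter is integrated out after powering.

### 2.2 Aggregation with the Wasserstein barycenter

Let $W_2$ be the quadratic Wasserstein distance. The output $\bar\Pi$ is any minimizer of $\nu\mapsto\sum_kW_2^2(\nu,\Pi_{[k]})$; minimizers exist by Agueh and Carlier (2011). For a scalar $\xi=a^\top\theta$, we write $\bar\Pi(d\xi)$ for the barycenter of the marginals $\Pi_{[k]}(d\xi)$. It is obtained by averaging their quantile functions.

### 2.3 Comparison with relevant literature

Barycenters of subset posteriors were studied for independent data by Li, Srivastava and Dunson (2017) and Srivastava, Li and Dunson (2018). Wang and Srivastava (2023) treat geometrically forgetting hidden Markov models with a different combination rule. For averages of estimators from independent data, the role of the $1/m$ bias and the resulting $T^{1/2}$ limit on $K$ are known (Zhang, Duchi and Wainwright, 2013; Rosenblatt and Nadler, 2016). Quiroz et al. (2026) observe numerically that the bias of DC-BATS grows with $K$. We know of no earlier guarantee for combining subsequence posteriors under long memory.

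Full-data likelihood theory under long memory is developed by Dahlhaus (1989), Lieberman, Rosemarin and Rousseau (2012), and Takabatake, Yu and Zhang (2025). Splitting the data is not automatically harmless: composite likelihoods built from short tuples lose the $T^{-1/2}$ rate when $d>1/4$ (Davis and Yau, 2011; Bennedsen, Christensen and Christensen, 2024). Lieberman (2005) showed that estimating the mean adds a term to the bias of the MLE. Restricted and modified profile likelihoods are the classical remedy (Harville, 1974; Hauser, 1999).

Our proofs borrow several ideas. These are the bias expansion of Cox and Snell (1968), the positive angle between past and future (Helson and Szegő, 1960), and dyadic variance bounds (Ibragimov, 1975). Our comparison of projections is related to the biorthogonal representation of Subba Rao and Yang (2021). The order of the variance of the best linear estimator of the mean is due to Adenstedt (1974).

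## 3 Theoretical guarantees

### 3.1 Notation

The true parameter $\theta_0$ is interior to $\Theta$. We use $\|\cdot\|$ for Euclidean norms and $\|\cdot\|_k$ for $L^k$ norms of random quantities. The normal law is $\Phi(c,\Sigma)$, and $\nu\oplus c$ is the law $\nu$ translated by $c$. Constants $c,C>0$ do not depend on sample sizes. Limits are taken as $m\to\infty$, along an arbitrary sequence $K\ge1$.

Put $S_J=\nabla\ell_J(\theta_0)$ and

$$I_n=-n^{-1}\mathbb E\nabla^2\ell_n(\theta_0),\qquad \Gamma_n=n^{-1}\mathbb E\nabla^3\ell_n(\theta_0),\qquad H=n^{-1}\nabla^2\ell_n(\theta_0)+I_n,$$

$$z=n^{-1}I_n^{-1}S_{1:n},\qquad w=I_n^{-1}\{Hz+\tfrac12\Gamma_n[z,z]\},\qquad b_n=n\,\mathbb Ew .$$

Then $b_n/n$ is the usual first-order bias of the MLE. Under our assumptions $b_n$ is bounded, and $I_n$ converges to a positive definite matrix $I$.

Let $\mathcal V_J$ be the linear span of the constants, the entries of $\nabla\ell_{J'}(\theta_0)$ and $\nabla^2\ell_{J'}(\theta_0)$ for intervals $J'\subseteq J$, and products of two such entries.

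### 3.2 Main assumptions

**Assumption 1 (Stationarity).** The process $\{X_t\}$ is strictly stationary.

**Assumption 2 (Averaging over blocks).** There are $\gamma\in[1/2,1)$ and $\delta>0$ such that, for any disjoint intervals $J_1,\dots,J_L$ and centered $Z_l\in\mathcal V_{J_l}$,

$$\Big\|\sum_{l=1}^LZ_l\Big\|_2\le CL^\gamma\max_l\|Z_l\|_{2+\delta}.$$

**Assumption 3 (Near additivity of the score).** For some $0\le\beta<1-\gamma$ and all $1\le n'<n$,

$$\|S_{1:n}-S_{1:n'}-S_{(n'+1):n}\|_{2+\delta}\le Cn^\beta .$$

The conditions of Ou et al. imply these with $\gamma=1/2$ and $\beta=0$. Indeed, their condition $\sum_j\alpha(j)^{\delta/(2+\delta)}<\infty$ gives Assumption 2 by the covariance inequality of Davydov (1968). Their geometric $L^1$ forgetting of conditional scores, interpolated with their moment envelope of order $4+2\delta$, gives geometric forgetting in $L^{2+\delta}$. Summing this over $t>n'$ gives Assumption 3.

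Our conditions are strictly weaker. They hold for Gaussian fractional noise with $0<d<1/2$, which is not $\alpha$-mixing at any rate (see Bai and Taqqu, 2017, Remark 3.2).

### 3.3 Main results

Let $\hat\theta_k$ maximize $\ell_{[k]}+\tau$, let $\bar\theta=K^{-1}\sum_k\hat\theta_k$, and let $\hat\theta$ maximize $\ell_T$. Define

$$\Delta=m^{-1}\{b_m+I_m^{-1}\nabla\tau(\theta_0)\},\qquad r=m^\beta K^{\gamma-1}+m^{\beta-1/2}+m^{-\delta/2}.$$

**Lemma 1.** Under Assumptions 1–3 and Assumptions 4–5 in Appendix A, $\bar\theta-\hat\theta=\Delta+O_P(r/m)$.

**Theorem 1 (Error of the barycenter).** Under Assumptions 1–5, the following hold.

(a) $W_2(\bar\Pi,\Pi\oplus\Delta)=O_P(r/m)$.

(b) $T^{1/2}W_2(\bar\Pi,\Pi)=T^{1/2}\|\Delta\|+o_P(1+KT^{-1/2})$.

(c) If $\tau=0$ and $K=o(T^{1/2})$, then $T^{1/2}W_2(\bar\Pi,\Pi)\to0$ in probability. If $\liminf\|b_m\|>0$, the condition on $K$ is also necessary.

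The same statements hold for $\xi=a^\top\theta$, with $a^\top\Delta$ and $a^\top b_m$ in place of $\Delta$ and $b_m$.

In the short-memory setting of Ou et al., part (a) improves $o_P(m^{-1/2})$ to $O_P(m^{-1})$ for every $K$. When $K\to\infty$, it gives $mW_2(\bar\Pi,\Pi)=\|b_m\|+o_P(1)$. Part (c) reaches the posterior scale without unbiasedness. If the MLE happens to be unbiased, then $b_m\to0$ by Lemma 3 below, and (b) extends the range to $K=O(T^{1/2})$. We do not pursue larger $K$ in that exceptional case.

## 4 Application to long-memory time series

### 4.1 Fractional linear processes

Frequency integrals are over $[-\pi,\pi]$ with respect to $d\lambda/2\pi$. The model autocovariance at lag $t$ is $\int e^{it\lambda}f_\theta(\lambda)$. The first coordinate of $\theta$ is the memory parameter $d$, with true value $d_0$, and $e_1$ is the first unit vector.

**Assumption 6 (Fractional linear process).**

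(i) $X_t=\mu_0+\sum_{j\in\mathbb Z}\psi_j\varepsilon_{t-j}$ has spectral density $f=f_{\theta_0}$. The $\varepsilon_t$ are i.i.d. with mean zero, variance one, all moments finite, and at least five support points.

(ii) $f_\theta(\lambda)=|\lambda|^{-2d}g_\theta(\lambda)$, with $g_\theta$ even and $\max_\Theta|d|<1/2$. On a neighbourhood of $\Theta$, the derivatives $\partial_\theta^a\log g_\theta(\lambda)$, $0\le|a|\le5$, are continuous in $\theta$ and uniformly bounded. At $\theta_0$, for $|a|\le2$, they are $C^1$ in $\lambda\in(0,\pi]$ with derivative bounded by $C/\lambda$.

(iii) If $\theta\ne\theta_0$, then $f_\theta\neq f$ on a set of positive measure. The matrix $I=\frac12\int\nabla\log f\,\nabla\log f^\top$ is positive definite.

This covers identifiable ARFIMA models and fractional Gaussian noise. Inference uses the Gaussian likelihood. It is exact for Gaussian innovations and a working likelihood otherwise.

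Let $\hat\mu_n(\theta)$ be the generalized least squares (GLS) estimator of the mean from $X_{1:n}$, and let $v_n(\theta)$ be its variance under $\theta$. Write $v_n=v_n(\theta_0)$. Let $\ell_n^\circ$ be the Gaussian log-likelihood of the differences $X_2-X_1,\dots,X_n-X_{n-1}$, with $\ell^\circ_1=0$. The GLS estimator is uncorrelated with the differences, and the change of variables has unit Jacobian. Hence

$$p_{\theta,\mu}(X_{1:n})\propto e^{\ell_n^\circ(\theta)}\,v_n(\theta)^{-1/2}\exp\Big[-\frac{\{\mu-\hat\mu_n(\theta)\}^2}{2v_n(\theta)}\Big].\tag{1}$$

An unknown mean is given a flat prior, so the full posterior of $\theta$ is then proportional to $e^{\ell^\circ_T}\pi_0$. We compare three versions of the method.

- **V1: known mean.** Here $\ell$ is the Gaussian log-likelihood of $X-\mu_0$, and $\tau=0$.
- **V2: unknown mean, original DC-BATS.** We raise (1) to the power $K$ and combine the marginal posteriors of $\theta$. Integrating out $\mu$ gives $\ell=\ell^\circ$ and $\tau=-\frac12(1-K^{-1})\log v_m(\theta)$.
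- **V3: unknown mean, restricted.** We integrate out $\mu$ before powering, so $\ell=\ell^\circ$ and $\tau=0$.

### 4.2 The number of subsequences

**Theorem 2 (Sharp thresholds under long memory).** Suppose Assumption 6 holds and $\pi_0$ satisfies Assumption 5. Then Assumptions 1–5 hold in V1–V3, for some $\gamma<1$, every $\delta>0$ and every sufficiently small $\beta>0$. Moreover:

(a) In V1 and V3, $T^{1/2}W_2(\bar\Pi,\Pi)\to0$ in probability whenever $K=o(T^{1/2})$. For Gaussian innovations,

$$T^{1/2}W_2(\bar\Pi,\Pi)=\frac K{T^{1/2}}\{\|b\|+o_P(1)\}+o_P(1),\qquad b=-\frac14I^{-1}\int\frac{\nabla f\;\operatorname{tr}(I^{-1}\nabla^2f)}{f^2}.$$

The condition on $K$ is therefore necessary when $b\neq0$.

(b) In V2,

$$T^{1/2}W_2(\bar\Pi,\Pi)=\frac{K\log m}{T^{1/2}}\{\|I^{-1}e_1\|+o_P(1)\}+o_P(1).$$

This tends to zero in probability if and only if $K=o(T^{1/2}/\log T)$.

Neither threshold depends on $d_0$. In V2 the leading error makes the barycenter understate the memory, even when $d_0=0$.

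For Gaussian ARFIMA$(0,d,0)$ with known innovation variance, $\partial_d\log f=\sum_{k\ne0}e^{ik\lambda}/|k|$. Its square integrates to $2\zeta(2)$ and its cube to $12\zeta(3)$. Thus $b=-3\zeta(3)/\zeta(2)^2\neq0$ (compare Lieberman and Phillips, 2004), and the threshold in (a) is exact for every $|d_0|<1/2$.

### 4.3 Inference for the mean

Powering assumes that the full series has $K$ times the information of a subsequence. For the mean this is false, because $v_n\asymp n^{2d_0-1}$. The following procedure corrects the error and still communicates only once.

> **Algorithm 1: Restricted DC-BATS with recovery of the mean**
>
> 1. Divide the series into $K$ subsequences, and further into $L\ge K$ consecutive cells of equal length, each within one subsequence.
> 2. In parallel, sample from each subsequence posterior of V3 and compute the cell averages of the data.
> 3. Form the barycenter $\bar\Pi$ and its mean $\tilde\theta$.
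> 4. From the $L$ cell averages, compute the GLS estimator $\tilde\mu(\tilde\theta)$ and its variance $\tilde v(\tilde\theta)$ under $\tilde\theta$.
> 5. Return $\tilde\Pi=\bar\Pi\otimes\Phi\{\tilde\mu(\tilde\theta),\tilde v(\tilde\theta)\}$.

Step 4 solves one $L\times L$ Toeplitz system. When $K\to\infty$ one may take $L=K$, which adds a single number to each message.

**Theorem 3 (Guarantees for the mean).** Under the conditions of Theorem 2, let $\Pi$ now denote the full posterior of $(\theta,\mu)$.

(a) For the original DC-BATS with $K\le m$,

$$\frac{\operatorname{var}[\bar\Pi(d\mu)]}{\operatorname{var}[\Pi(d\mu)]}=\{1+o_P(1)\}\frac{v_m}{Kv_T},\qquad \frac{v_m}{Kv_T}\asymp K^{-2d_0}.$$

(b) If $K=o(T^{1/2})$ and $L\to\infty$, the $W_2$ distance between the laws of $(T^{1/2}\theta,\;T^{1/2-d_0}\mu)$ under $\tilde\Pi$ and under $\Pi$ tends to zero in probability.

By (a), the original method fails for the mean whenever $d_0\ne0$ and $K\le m$ diverges, however slowly. For $d_0>0$ it understates the uncertainty. By (b), Algorithm 1 recovers every coordinate at its own posterior scale, without knowledge of $d_0$.

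## 5 Discussion

Divide-and-conquer inference remains accurate under long memory, provided the mean is handled separately. The proof needs only a nearly additive score and block statistics that average out at some polynomial rate.

Our single-subsequence regularity conditions are not implied by those of Ou et al. We assume a compact parameter space, a fourth derivative, a locally Lipschitz prior and quantitative concentration. In return, we need neither their bounds on the Hessian for all data values nor their uniform integrability condition. The thresholds concern the barycenters defined here and are not lower bounds for all one-round procedures. Exact non-Gaussian likelihoods with long memory, and memory parameters approaching $1/2$, remain open.

## Appendix A. Additional assumptions

Let $B\subset\Theta$ be a fixed closed ball about $\theta_0$. The constants $\beta$ and $\delta$ are those of Assumptions 2 and 3.

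**Assumption 4 (Likelihood regularity).** The function $\ell_n$ is continuous on $\Theta$ and $C^4$ on $B$. For large $n$:

(i) $\mathbb ES_{1:n}=0$, $\|\Gamma_n\|\le C$, and $\|I_n-I\|\le Cn^{\beta-1/2}$ for a positive definite $I$. For $j=1,2,3$,

$$\|\nabla^j\ell_n(\theta_0)-\mathbb E\nabla^j\ell_n(\theta_0)\|_{4+2\delta}\le Cn^{1/2}.$$

(ii) With probability $1-O(n^{-2-\delta})$, $\sup_B(\|\nabla^3\ell_n\|+\|\nabla^4\ell_n\|)\le Cn$.

(iii) For each $\varrho>0$ there is $c_\varrho>0$ such that, with probability $1-O(n^{-2-\delta})$, $\ell_n(\theta)\le\ell_n(\theta_0)-c_\varrho n$ whenever $\|\theta-\theta_0\|\ge\varrho$.

**Assumption 5 (Prior and tilt).** The density $\pi_0$ is bounded on $\Theta$, and positive and Lipschitz on $B$. The tilt is continuous on $\Theta$ and $C^2$ on $B$, with $\sup_\Theta|\tau|+\sup_B(\|\nabla\tau\|+\|\nabla^2\tau\|)\le Cm^\beta$.

## Appendix B. Proofs of Lemma 1 and Theorem 1

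**Lemma 2.** Let $\bar\nu$ be a barycenter of $\nu_1,\dots,\nu_K$. For any law $\nu$ with finite second moment and any vectors $c_k$ with average $\bar c$,

$$W_2(\bar\nu,\nu\oplus\bar c)\le2\Big\{K^{-1}\sum_kW_2^2(\nu_k,\nu\oplus c_k)\Big\}^{1/2}.$$

*Proof.* The squared distance between two laws is the squared distance between their means plus $W_2^2$ between the centered laws. Translating each $\nu_k$ by $-c_k$ therefore translates the barycenters by $-\bar c$, and we may take $c_k=0$. The triangle and Minkowski inequalities give

$$W_2(\bar\nu,\nu)\le\Big\{K^{-1}\sum_kW_2^2(\bar\nu,\nu_k)\Big\}^{1/2}+\Big\{K^{-1}\sum_kW_2^2(\nu_k,\nu)\Big\}^{1/2}.$$

By optimality of $\bar\nu$, the first term is at most the second. ∎

**Lemma 3.** Let $\tau$ satisfy Assumption 5 with $m=n$, and let $\check\theta$ maximize $\mathcal L=\ell_n+\tau$. For $N\ge n$, let $\Pi^N\propto e^{N\mathcal L/n}\pi_0$. For large $n$,

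(a) $\|\check\theta-\theta_0-z-w-n^{-1}I_n^{-1}\nabla\tau(\theta_0)\|_1\le Cn^{\beta-3/2}$;

(b) $\big\|W_2\big(\Pi^N,\Phi(\check\theta,(NI)^{-1})\big)\big\|_2\le C(N^{-1/2}n^{\beta-1/2}+n^{-1-\delta/2})$.

*Proof.* Put

$$\zeta=n^{-1/2}+n^{-1}\|S_{1:n}\|+\|H\|+\|n^{-1}\nabla^3\ell_n(\theta_0)-\Gamma_n\|.$$

Then $\|\zeta\|_{4+2\delta}\le Cn^{-1/2}$, and so $\|w\|_{2+\delta}\le C/n$. Fix a small $\varrho>0$. Let $\mathcal G$ be the event on which $\zeta\le\varrho$, the bound in Assumption 4(ii) holds, and the bound in 4(iii) holds at radius $\varrho/2$. Then $\mathbb P(\mathcal G^c)\le Cn^{-2-\delta}$.

On $\mathcal G$, for $\theta\in B$,

$$\|n^{-1}\nabla^2\mathcal L(\theta)+I\|\le C(n^{\beta-1/2}+\zeta+\|\theta-\theta_0\|),\tag{2}$$

with $C$ independent of $\varrho$. For small $\varrho$ and large $n$, $\mathcal L/n$ is thus strongly concave with bounded Hessian within distance $\varrho$ of $\theta_0$. At distance $\varrho/2$ or more, $\mathcal L\le\mathcal L(\theta_0)-cn$. Hence $\check\theta$ is a critical point within $\varrho/2$ of $\theta_0$, and $\|\check\theta-\theta_0\|\le C\zeta$.

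It also follows that $\mathcal L(\theta)-\mathcal L(\check\theta)\le-cn\|\theta-\check\theta\|^2$ on the bounded set $\Theta$. The reverse inequality holds, with another constant, for $\|\theta-\check\theta\|\le\varrho/2$. Therefore, on $\mathcal G$, the density of $u=N^{1/2}(\theta-\check\theta)$ under $\Pi^N$ satisfies

$$p(u)\le Ce^{-c\|u\|^2}.\tag{3}$$

(a) On $\mathcal G$, expanding $\nabla\mathcal L(\check\theta)=0$ in $x=\check\theta-\theta_0$ gives

$$I_nx=n^{-1}S_{1:n}+n^{-1}\nabla\tau(\theta_0)+Hx+\tfrac12\Gamma_n[x,x]+O(\zeta^3+n^{\beta-1}\zeta).$$

Thus $x-z=O(\zeta^2+n^{\beta-1})$. Replacing $x$ by $z$ on the right changes it by $O(\zeta^3+n^{\beta-1}\zeta)$, which has expectation $O(n^{\beta-3/2})$. By compactness and Cauchy–Schwarz, $\mathcal G^c$ contributes at most $C\mathbb P(\mathcal G^c)+Cn^{-1/2}\mathbb P(\mathcal G^c)^{1/2}=O(n^{-3/2})$.

(b) On $\mathcal G$, let $p_*$ and $q_*$ be $p$ and $\Phi(0,I^{-1})$ conditioned on $\|u\|\le\varrho N^{1/2}/2$. By (3), conditioning moves each law by $O(e^{-cN})$ in $W_2$. A Gaussian law conditioned on a convex set satisfies the logarithmic Sobolev and Talagrand inequalities with the Gaussian constants (Bobkov and Ledoux, 2000). Together these give

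$$W_2(p_*,q_*)\le\lambda_{\min}(I)^{-1}\|\nabla\log(p_*/q_*)\|_{L^2(p_*)}.$$

By (2) and Assumption 5,

$$\|\nabla\log(p_*/q_*)(u)\|\le C(n^{\beta-1/2}+\zeta+N^{-1/2}\|u\|)\|u\|+CN^{-1/2}.$$

Using (3), we get $W_2(p_*,q_*)\le C(n^{\beta-1/2}+\zeta)$. Rescaling by $N^{-1/2}$ gives the first term in (b). On $\mathcal G^c$ the distance in (b) is bounded, which gives the second. ∎

**Proof of Lemma 1.** Merge adjacent subsequences in pairs, then merge those groups in pairs, and continue. At level $j\le\lceil\log_2K\rceil$ there are at most $2K/2^j$ disjoint groups, each of length at most $2^jm$. A merger changes the sum of the scores by a centered vector with entries in $\mathcal V_J$, where $J$ is the merged group. By Assumptions 2 and 3, and since $\beta<\gamma$,

$$\Big\|S_{1:T}-\sum_kS_{[k]}\Big\|_2\le C\sum_j(K/2^j)^\gamma(2^jm)^\beta\le Cm^\beta K^\gamma.\tag{4}$$

Let $w_k$ be $w$ computed on $[k]$. Assumption 2 gives $K^{-1}\sum_kw_k=b_m/m+O_P(K^{\gamma-1}/m)$. Applying Lemma 3(a) to the subsequences, and to the full series with $\tau=0$, yields

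$$\bar\theta-\theta_0=T^{-1}I_m^{-1}\sum_kS_{[k]}+\Delta+O_P(K^{\gamma-1}m^{-1}+m^{\beta-3/2}),$$

$$\hat\theta-\theta_0=T^{-1}I_T^{-1}S_{1:T}+O_P(T^{-1}).$$

Also $T^{-1}(I_m^{-1}-I_T^{-1})S_{1:T}=O_P(m^{\beta-1}K^{-1/2})$. Subtract the two expansions and use (4) and $\gamma\ge1/2$. ∎

**Proof of Theorem 1.** Lemma 2 and Lemma 3(b), with $(n,N)=(m,T)$, give

$$W_2\big(\bar\Pi,\Phi(\bar\theta,(TI)^{-1})\big)=O_P(m^{\beta-1}K^{-1/2}+m^{-1-\delta/2}).$$

With $n=N=T$, Lemma 3(b) gives $W_2(\Pi,\Phi(\hat\theta,(TI)^{-1}))=O_P(T^{\beta-1})$. Both bounds are $O_P(r/m)$, so Lemma 1 proves (a).

Since $W_2(\Pi\oplus\Delta,\Pi)=\|\Delta\|$, the error in (b) is $O_P\{(K/m)^{1/2}r\}$, where $(K/m)^{1/2}=KT^{-1/2}$. If $K\le m$, then $(K/m)^{1/2}m^\beta K^{\gamma-1}\le m^{\beta+\gamma-1}\to0$. If $K\ge m$, then $m^\beta K^{\gamma-1}\le m^{\beta+\gamma-1}\to0$. The other terms of $r$ tend to zero, and (b) follows.

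For $\tau=0$ we have $T^{1/2}\|\Delta\|=KT^{-1/2}\|b_m\|$, which gives (c). For $\xi$, apply Lemma 2 to the marginals instead. ∎

## Appendix C. Proof of Theorem 2

Throughout, $\epsilon>0$ is arbitrarily small, and constants may depend on it. We write $\|\cdot\|_{(k)}$ for Schatten norms, so $\|\cdot\|_{(2)}$ is the Hilbert–Schmidt norm. For a finite sequence $x$, put $\hat x(\lambda)=\sum_tx_te^{it\lambda}$ and $\|x\|_f^2=\int f|\hat x|^2$.

### C.1 Projection estimates

Fix an interval $J$ of length $n$. Let $Y=R(X_J-\mu_0\mathbf 1)$, where $R$ is the identity in V1 and the differencing matrix in V2–V3. Let $\Sigma_\theta$ be the model covariance of $Y$. The map

$$U_\theta y=f_\theta^{1/2}\hat x,\qquad x=R^\top\Sigma_\theta^{-1/2}y,$$

is an isometry into $L^2[-\pi,\pi]$. Let $P_\theta=U_\theta U_\theta^*$ be the projection onto its range, and put $P=P_{\theta_0}$. Identifying functions with multiplication operators,

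$$A_a:=\Sigma_\theta^{-1/2}(\partial^a\Sigma_\theta)\Sigma_\theta^{-1/2}=U_\theta^*h_aU_\theta,\qquad h_a=\partial^af_\theta/f_\theta .$$

Each $h_a$ is bounded by $C\log^{|a|}(2\pi/|\lambda|)$. For unbounded $h$, $Ph$ means the adjoint of $hP$.

Let $F$ be the orthogonal projection onto the span of $\{e^{it\lambda}:t\in J\}$. Its kernel is $D(x-y)$, where $D(\lambda)=\sum_{t\in J}e^{it\lambda}$. Put $Q_\theta=f_\theta^{1/2}Ff_\theta^{-1/2}$ and $Q=Q_{\theta_0}$. Then $Q_\theta P_\theta=P_\theta$. When $R$ is the identity, we also have $(1-P)Q=0$.

Fix $\sigma>0$ with $2\max_\Theta|d|+\sigma<1$.

**Lemma 4.**

(a) Uniformly in $\theta$, $\operatorname{tr}(P_\theta|\lambda|^{-\sigma}P_\theta)\le Cn$. If $h$ is real, $k\ge1$ and $|h|^k\le C|\lambda|^{-\sigma}$, then $\|P_\theta hP_\theta\|_{(k)}\le Cn^{1/k}$.

(b) $\|Q\|_{\rm op}+\|[\log|\lambda|,Q]\|_{\rm op}\le C$, and $\|P-F\|_{(2)}^2\le C\log(2n)$.

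(c) If $h$ is real and even, with $|h|+|\lambda h'|\le C\log^2(2\pi/|\lambda|)$, then $\|PhP-hF\|_{(2)}\le Cn^\epsilon$.

*Proof.* For frequencies $x,y$, let $t$ be the larger of $|x|,|y|$ and let $ut$ be the smaller. In each region the area element is a constant times $t\,dt\,du$. Moreover,

$$\frac{f_\theta(x)}{f_\theta(y)}\le Cu^{-2|d|},\qquad|D(x-y)|\le\mathsf D:=\min\Big\{n,\frac\pi{t(1-u)}\Big\}.$$

(a) Since $Q_\theta P_\theta=P_\theta$, the trace is at most

$$\big\||\lambda|^{-\sigma/2}Q_\theta\big\|_{(2)}^2\le C\int_0^\pi\!\int_0^1t^{-\sigma}u^{-\sigma-2|d|}\,t\,\mathsf D^2\,du\,dt .$$

For $u\le1/2$ we have $t\mathsf D^2\le2\pi n$. Also $\int_{1/2}^1t\mathsf D^2du\le2\pi n$. This proves the first claim. Jensen's inequality in an eigenbasis gives $\|P_\theta hP_\theta\|_{(k)}^k\le\operatorname{tr}(P_\theta|h|^kP_\theta)$, which proves the second.

(b) Assumption 6(ii) gives $|\log\{f(x)/f(y)\}|\le C|\log u|$. The kernels of $Q-F$ and $[\log|\lambda|,Q]$ are therefore both bounded by $C|\log u|\,u^{-|d_0|}\mathsf D$. Schur's test with the function $|y|^{-1/2}$ bounds their operator norms by

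$$C\int_0^\infty\frac{|\log s|\max(s,1/s)^{|d_0|}}{s^{1/2}|1-s|}\,ds<\infty .$$

Since $\mathsf D\le(1-u)^{-1}\min(n,\pi/t)$,

$$\|Q-F\|_{(2)}^2\le C\int_0^1\frac{u^{-2|d_0|}\log^2u}{(1-u)^2}\,du\int_0^\pi t\min(n,\pi/t)^2dt\le C\log(2n).$$

When $R$ is the identity, $P$ and $F$ have equal rank, so

$$\|P-F\|_{(2)}^2=2\|(1-P)F\|_{(2)}^2=2\|(1-P)(F-Q)\|_{(2)}^2\le C\log(2n).$$

Differencing changes $P$ by a projection of rank one.

(c) Let $\omega(x)$ be the integral over $y$ of the squared modulus of the kernel of $P-F$. By (a) and (b), $\int|\lambda|^{-\sigma}\omega\le Cn$ and $\int\omega\le C\log(2n)$. Since $h^2\le C|\lambda|^{-\sigma\epsilon}$, Hölder's inequality gives

$$\|h(P-F)\|_{(2)}^2=\int h^2\omega\le Cn^\epsilon\log(2n).$$

Next, $PhP-FhF=(P-F)hP+Fh(P-F)$, so its norm is at most $2\|h(P-F)\|_{(2)}$.

Finally, split the integral for the $k$th Fourier coefficient $c_k$ of $h$ at $1/|k|$ and integrate by parts. This gives $|c_k|\le C|k|^{\epsilon-1}$. Hence $\|(1-F)hF\|_{(2)}^2=\sum_k\min(|k|,n)|c_k|^2\le Cn^{2\epsilon}$. ∎

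Part (c) applies to $h_a$ at $\theta_0$ for $|a|\in\{1,2\}$. Taking Hilbert–Schmidt inner products gives, for such $a$ and $a'$,

$$\operatorname{tr}(A_aA_{a'})=n\int h_ah_{a'}+O(n^{1/2+\epsilon}).\tag{5}$$

### C.2 Verification of Assumptions 2–4

Let $V=\Sigma_{\theta_0}^{-1/2}Y$. It is the image of the innovations under a matrix with orthonormal rows. The moment inequalities of Whittle (1960), extended to infinite sums by truncation, give for every $k\ge2$

$$\|x^\top V\|_k\le C_k\|x\|,\qquad\|V^\top MV-\operatorname{tr}M\|_k\le C_k\|M\|_{(2)}.\tag{6}$$

**Assumption 2.** Let real sequences $x,y$ be supported on disjoint intervals. Applying the operator $Q$ of the first interval gives $\|x\|_f\le C\|x+sy\|_f$ for all real $s$. Hence $|\langle x,y\rangle_f|\le\rho\|x\|_f\|y\|_f$ for a fixed $\rho<1$. Repeated halving shows that, for $x_l$ supported on $L$ disjoint intervals,

$$\Big\|\sum_lx_l\Big\|_f^2\le2L^{2\gamma-1}\sum_l\|x_l\|_f^2,\qquad2\gamma-1=\log_2(1+\rho)<1.\tag{7}$$

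Every $Z\in\mathcal V_J$ is a polynomial of degree at most four in $X_J$. We claim that all such polynomials satisfy

$$c\operatorname{var}Z\le\mathbb E\|\nabla_XZ\|_f^2\le C\operatorname{var}Z.\tag{8}$$

By truncating the filter and passing to the limit, it suffices to consider polynomials in finitely many innovations. The middle term is then $\sum_j\mathbb E(\partial Z/\partial\varepsilon_j)^2$. Let $\operatorname{var}_j$ denote variance over $\varepsilon_j$ alone. The Hoeffding decomposition of $Z$ has order at most four, so, as in Efron and Stein (1981),

$$\operatorname{var}Z\le\sum_j\mathbb E\operatorname{var}_jZ\le4\operatorname{var}Z.$$

On univariate polynomials $q$ of degree at most four, modulo constants, both $\operatorname{var}q(\varepsilon_0)$ and $\mathbb Eq'(\varepsilon_0)^2$ are squared norms. This uses the five support points. The space is finite dimensional, so the norms are equivalent, and (8) follows.

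Now apply (7) to $x_l=\nabla_XZ_l$ and use (8) twice. This gives $\operatorname{var}\sum_lZ_l\le CL^{2\gamma}\max_l\operatorname{var}Z_l$.

**Assumption 3.** The $i$th score is $\frac12(V^\top A_iV-\operatorname{tr}A_i)$. Split $1{:}n$ into two intervals, with projections $P',F'$ and $P'',F''$. Their whitened vectors are $U'^*UV$ and $U''^*UV$, with all isometries taken at $\theta_0$. The difference in Assumption 3 is therefore the centered quadratic form in $V$ with matrix

$$\tfrac12U^*(Ph_iP-P'h_iP'-P''h_iP'')U.$$

Since $F=F'+F''$, Lemma 4(c) bounds its Hilbert–Schmidt norm by $Cn^\epsilon$. Now apply (6).

**Assumption 4(i)–(ii).** The score is centered, and $(I_n)_{ij}=\operatorname{tr}(A_iA_j)/(2n)$. So (5) gives the required rate for $I_n$.

For $1\le|a|\le5$, $\partial^a\ell_n(\theta)$ is a linear combination of terms $\operatorname{tr}M$ and $V^\top G^\top MGV$. Here $M$ is a product of at most five of the matrices $A_{a'}$ at $\theta$, and $G=\Sigma_\theta^{-1/2}\Sigma_{\theta_0}^{1/2}$. Choose $B$ so that $8|d-d_0|\le\sigma$ on it. Since $GG^\top=U_\theta^*(f/f_\theta)U_\theta$, Lemma 4(a) and Hölder's inequality for Schatten norms give

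$$\|G\|_{(8)}^2\le Cn^{1/4},\qquad\|M\|_{(4)}\le Cn^{1/4},\qquad\|G^\top MG\|_{(2)}\le Cn^{1/2}.$$

Thus, uniformly in $\theta\in B$, these derivatives have mean $O(n)$ and, by (6), centered $L^k$ norm $O(n^{1/2})$. This proves (i).

For $k>p$, Sobolev's inequality on a ball of radius at most one states

$$\sup|\varphi|^k\le C\,\operatorname{average}(|\varphi|^k+\|\nabla\varphi\|^k).\tag{9}$$

Apply it to the centered derivatives of orders three and four. Markov's inequality with large $k$ then proves (ii).

**Assumption 4(iii).** Let $\varphi_\theta$ be the spectral density of $Y$, namely $f_\theta$ or $|1-e^{i\lambda}|^2f_\theta$. Write $\varphi_0=\varphi_{\theta_0}$, and let $\mathsf T(\varphi)$ be the Toeplitz matrix of the size of $Y$. Szegő's theorem states that $n^{-1}\log\det\mathsf T(\varphi)\to\int\log\varphi$ when $\varphi\ge0$ and $\log\varphi$ are integrable (Grenander and Szegő, 1958).

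Fix $\theta'\ne\theta_0$ and a small $\eta>0$, and put

$$\varphi^-=\varphi_{\theta'}(2\pi/|\lambda|)^{-\eta},\qquad\varphi^+=\varphi_{\theta'}(2\pi/|\lambda|)^{\eta}+\eta\varphi_0 .$$

For $\theta$ in a neighbourhood of $\theta'$ we have $\varphi^-\le\varphi_\theta\le\varphi^+$. Therefore

$$2\{\ell_n(\theta_0)-\ell_n(\theta)\}\ge\log\frac{\det\mathsf T(\varphi^-)}{\det\mathsf T(\varphi_0)}+V^\top MV-\|V\|^2,$$

where $M=\Sigma_{\theta_0}^{1/2}\mathsf T(\varphi^+)^{-1}\Sigma_{\theta_0}^{1/2}$ has operator norm at most $1/\eta$. By (6), the right side is within $O(n^{1/2})$ of its mean in every $L^k$. For $s>0$,

$$\operatorname{tr}M\ge s^{-1}\log\det(1+sM)=s^{-1}\log\frac{\det\mathsf T(\varphi^++s\varphi_0)}{\det\mathsf T(\varphi^+)}.$$

Apply Szegő's theorem and let $s\downarrow0$. The lower limit of that mean, divided by $n$, is at least

$$\int\{\log(\varphi^-/\varphi_0)+\varphi_0/\varphi^+-1\}.$$

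As $\eta\downarrow0$, this increases to $\int\{\log(f_{\theta'}/f)+f/f_{\theta'}-1\}\in(0,\infty]$. It is thus positive for some $\eta$. A finite cover of $\{\|\theta-\theta_0\|\ge\varrho\}$ and Markov's inequality prove (iii).

### C.3 Estimators of the mean

Let $x^*$ be the GLS weights on $1{:}n$ at $\theta_0$. Define the probability measure $\nu_n(d\lambda)=v_n^{-1}f|\widehat{x^*}|^2d\lambda/2\pi$. Let $B_n$ be the ball of radius $n^{-1/3}$ about $\theta_0$. For any matrix $R$ of full row rank with $R\mathbf 1\neq0$, let $\mu_R(\theta)$ and $v_R(\theta)$ be the GLS estimator and its variance based on $RX_{1:n}$.

**Lemma 5.**

(a) Uniformly in $\theta$, $v_n(\theta)\asymp n^{2d-1}$. Also $\|\sup_\Theta|\hat\mu_n-\mu_0|\|_2\le Cn$.

(b) $\int\log^2(n|\lambda|)\,d\nu_n\le C$, and $\nabla\log v_n(\theta_0)=2e_1\log n+O(1)$.

(c) Uniformly in $R$ and $\theta$, the first two derivatives of $\log v_R$ are $O(n^\epsilon)$. For large $n$, $\big\|\sup_{B_n}\|\nabla\mu_R\|\big\|_2\le Cn^\epsilon v_R(\theta_0)^{1/2}$.

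(d) If $R$ forms the averages of $L\ge2$ consecutive cells of equal length, then $0\le v_R(\theta_0)-v_n\le Cv_n/\log^2L$.

*Proof.* Here $P_\theta$ and $\Sigma_\theta$ refer to the undifferenced data, and $\|\cdot\|$ also denotes the norm of $L^2[-\pi,\pi]$.

(a) Put $\kappa=f_\theta^{-1/2}D$. Then $\langle f_\theta^{1/2}\hat x,\kappa\rangle=\sum_tx_t$. It follows that $\|P_\theta\kappa\|^2=1/v_n(\theta)$, and that the GLS weights $x$ satisfy $f_\theta^{1/2}\hat x=v_n(\theta)P_\theta\kappa$. Using $|D|\le\min(n,\pi/|\lambda|)$,

$$1/v_n(\theta)\le\|\kappa\|^2\le Cn^{1-2d},\qquad v_n(\theta)\le n^{-2}\int f_\theta|D|^2\le Cn^{2d-1}.$$

The weights also satisfy

$$\|x\|^2\le\sup|\hat x|\int|\hat x|\le n^{1/2}\|x\|\Big\{v_n(\theta)\int f_\theta^{-1}\Big\}^{1/2}.$$

So $\|x\|\le Cn^{1/2}$ uniformly in $\theta$, and Cauchy–Schwarz gives the second claim.

(b) Work at $\theta_0$, and put $\chi=\log(n|\lambda|)$. The substitution $s=n\lambda$ gives $\|\chi\kappa\|^2\le Cn^{1-2d_0}$. The operator $M=(1-P)\chi P$ equals $(1-P)[\chi,Q]P$, so it is bounded by Lemma 4(b). Since

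$$\chi P\kappa=M\kappa+P\chi\kappa-M^*\kappa,$$

we obtain $\int\chi^2d\nu_n=v_n\|\chi P\kappa\|^2\le C$.

Differentiating $v_n(\theta)=(\mathbf 1^\top\Sigma_\theta^{-1}\mathbf 1)^{-1}$ gives $\nabla\log v_n(\theta_0)=\int\nabla\log f\,d\nu_n$. The second claim follows from $\nabla\log f=2e_1(\log n-\chi)+O(1)$.

(c) Lemma 4(a), with large $k$, gives $\|A_a\|_{\rm op}\le Cn^\epsilon$ on $\Theta$. The corresponding matrices for $RX$ are compressions of the $A_a$, so they obey the same bound.

Let $\Omega=R\Sigma_\theta R^\top$ and $y=R\mathbf 1$. Then $v_R^{-1}=y^\top\Omega^{-1}y$, and the GLS weights are $v_R\Omega^{-1}y$. Each vector $\Omega^{1/2}\partial^a(\Omega^{-1})y$, $|a|\le2$, is a polynomial in the compressed matrices applied to $\Omega^{-1/2}y$, which has norm $v_R^{-1/2}$. This bounds the derivatives of $\log v_R$. It also shows that the first two derivatives of $\mu_R(\theta)$ are centered linear forms with variance $O\{n^\epsilon v_R(\theta)\}$ under $\theta$.

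For large $n$ and $\theta\in B_n$, the operator bound implies $\frac12\Sigma_{\theta_0}\le\Sigma_\theta\le2\Sigma_{\theta_0}$. Now apply (6) and (9).

(d) Let $l=n/L$. Obtain $y$ from $x=x^*$ by averaging the weights within each cell. Both sets of weights sum to one, so optimality of $x$ gives

$$0\le v_R(\theta_0)-v_n\le\|y\|_f^2-\|x\|_f^2=\|x-y\|_f^2.$$

For $0<|\omega|<\pi/l$, consider the $l$ frequencies $\lambda_j=\omega+2\pi j/l$ in $(-\pi,\pi]$. Put $\Lambda_j=l^{-1}\sum_{t=1}^le^{it\lambda_j}$. Orthogonality of the $l$th roots of unity gives

$$\hat y(\lambda_j)=\Lambda_j\sum_i\bar\Lambda_i\hat x(\lambda_i),\qquad\sum_j|\Lambda_j|^2=1.$$

Let $s=l|\omega|$. For $j\ne0$ we have $|\Lambda_j|\le Cs/|j|$ and $\{f(\lambda_j)/f(\omega)\}^{\pm1}\le C(|j|/s)^{2|d_0|}$. Since $2-2|d_0|>1$,

$$\sum_{j\ne0}\{f(\lambda_j)/f(\omega)\}^{\pm1}|\Lambda_j|^2\le Cs,\qquad1-|\Lambda_0|^2\le Cs^2 .$$

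The rank-one matrix with entries $\{f(\lambda_j)/f(\lambda_i)\}^{1/2}\Lambda_j\bar\Lambda_i$ is therefore within $Cs^{1/2}$, in operator norm, of the projection onto coordinate $0$. Hence

$$\sum_jf(\lambda_j)|\hat x-\hat y|^2(\lambda_j)\le C\sum_j\min(1,l|\lambda_j|)\,f(\lambda_j)|\hat x(\lambda_j)|^2 .$$

Integrating over $\omega$ and using (b),

$$\|x-y\|_f^2\le Cv_n\big\{L^{-1/2}+\nu_n(n|\lambda|>L^{1/2})\big\}\le Cv_n/\log^2L.\qquad∎$$

### C.4 Completion of the proof

Lemma 5(a) and (c) verify Assumption 5 for the tilt in V2. Thus Theorem 1 applies to all three versions, and the first claim of (a) follows.

Suppose the innovations are Gaussian. Put $t_{jkl}=\operatorname{tr}(A_jA_kA_l)$, which is symmetric in its indices. The random part of $\partial_{jk}\ell_n$ is $\frac12V^\top(A_{jk}-A_jA_k-A_kA_j)V$. Hence

$$c_{jkl}:=\operatorname{cov}(\partial_{jk}\ell_n,\partial_l\ell_n)=\tfrac12\operatorname{tr}(A_{jk}A_l)-t_{jkl}.$$

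Differentiating the identity $\mathbb E_\theta\partial_{jk}\ell_n=-\frac12\operatorname{tr}(A_jA_k)$ gives

$$\mathbb E\partial_{jkl}\ell_n+c_{jkl}=-\tfrac12\operatorname{tr}(A_{jl}A_k+A_jA_{kl})+t_{jkl}.$$

Since $n\mathbb Ezz^\top=I_n^{-1}$,

$$(I_nb_n)_j=\frac1n\sum_{k,l}(I_n^{-1})_{kl}\big(c_{jkl}+\tfrac12\mathbb E\partial_{jkl}\ell_n\big)=-\frac1{4n}\sum_{k,l}(I_n^{-1})_{kl}\operatorname{tr}(A_jA_{kl}).$$

By (5), $b_n\to b$. Theorem 1(b) now completes (a).

In V2, for any admissible innovation law, Lemma 5(b) gives

$$m\Delta=-(1-K^{-1})I^{-1}e_1\log m+O(1).$$

Theorem 1(b) yields the stated expansion, because the term in $K^{-1}$ contributes only $O(T^{-1/2}\log m)$. If either $K\log m$ or $K\log T$ is $o(T^{1/2})$, then eventually $K\le m$, so $\frac12\log T\le\log m\le\log T$. The two conditions are thus equivalent, which proves (b). ∎

## Appendix D. Proof of Theorem 3

Consider a stretch of length $n$ with power $K$, and put $N=Kn$. By (1), $\theta$ has the law $\Pi^N$ of Lemma 3, with the tilt of V2. Given $\theta$, the mean has law $\Phi\{\hat\mu_n(\theta),v_n(\theta)/K\}$.

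Let $\mathcal G'=\mathcal G\cap\{\|\check\theta-\theta_0\|\le n^{-1/3}/2\}$. Taking $\delta=4$ gives $\mathbb P(\mathcal G'^c)=O(n^{-2})$. On $\mathcal G'$, (3) gives

$$\int\|\theta-\check\theta\|^2d\Pi^N\le C/N,\qquad\Pi^N(B_n^c)\le Ce^{-cN^{1/3}}.$$

Use Lemma 5(c) on $B_n$ and Lemma 5(a) outside it. Uniformly in $K$,

$$\mathbb E\Big[1_{\mathcal G'}\int\Big\{K\big(\hat\mu_n(\theta)-\hat\mu_n(\check\theta)\big)^2+\big(v_n(\theta)^{1/2}-v_n^{1/2}\big)^2\Big\}d\Pi^N\Big]\le Cv_nn^{\epsilon-2/3}+CKn^2e^{-cN^{1/3}}=o(v_n).\tag{10}$$

Couple the conditional normal laws through one standard normal variable. The inner integral in (10), divided by $K$, then bounds the squared $W_2$ distance between the marginal of $\mu$ and $\Phi\{\hat\mu_n(\check\theta),v_n/K\}$.

(a) Since $K\le m$, the events $\mathcal G'$ hold for all subsequences with probability tending to one. By (10) and Lemma 2, $\bar\Pi(d\mu)$ is within $o_P\{(v_m/K)^{1/2}\}$ of a normal law with variance $v_m/K$. Applying (10) with $n=T$ and power one, $\Pi(d\mu)$ is within $o_P(v_T^{1/2})$ of a normal law with variance $v_T$. Standard deviations differ by at most the $W_2$ distance, which gives the variance ratio. Lemma 5(a) gives its order.

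(b) By Theorem 2(a), the two marginals of $\theta$ are within $o_P(T^{-1/2})$ in $W_2$. With Lemma 3, this shows that both $\tilde\theta$ and $\hat\theta$ equal $\theta_0+O_P(T^{-1/2})$.

Lemma 5(c) and (d) give $\tilde v(\tilde\theta)/v_T\to1$ in probability. They also show that $\tilde\mu(\tilde\theta)-\tilde\mu(\theta_0)$ and $\hat\mu_T(\hat\theta)-\hat\mu_T(\theta_0)$ are $o_P(v_T^{1/2})$. The estimator $\hat\mu_T(\theta_0)$ is uncorrelated with contrasts, so by Lemma 5(d)

$$\mathbb E\{\tilde\mu(\theta_0)-\hat\mu_T(\theta_0)\}^2=\tilde v(\theta_0)-v_T=o(v_T).$$

Take an optimal coupling $(\theta,\theta')$ of the two marginals and an independent standard normal variable $Z$. Set

$$\mu=\hat\mu_T(\theta)+v_T(\theta)^{1/2}Z,\qquad\mu'=\tilde\mu(\tilde\theta)+\tilde v(\tilde\theta)^{1/2}Z .$$

This couples $\Pi$ and $\tilde\Pi$. By (10) and the bounds above, the mean of $(\mu-\mu')^2$ given the data is $o_P(v_T)=o_P(T^{2d_0-1})$. The mean of $\|\theta-\theta'\|^2$ given the data is $o_P(T^{-1})$. Rescaling proves (b). ∎
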